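Claude

*Autonomous unpublished manuscript*

OPTIMAL SOLUTIONS OF QUALIFIED FULLY AMENABLE PROBLEMS ARE LIPSCHITZ IN THE MEAN

1. INTRODUCTION

The basic question of sensitivity analysis is how far an optimal solution moves when the data of a problem are changed. One hopes for a displacement proportional to the change. The classical theorems to that effect assume nondegenerate constraints and a strong second-order condition [2], [4]. With the Mangasarian–Fromovitz condition in place of nondegeneracy the conclusion can fail even in convex programming [3], and without convexity a global minimizer can jump.

Poliquin and Rockafellar [1] avoided such assumptions by working with the pairs that satisfy the first-order optimality conditions. For fully amenable problems they showed that these pairs always have proto-derivatives, which can be computed from an auxiliary derivative problem. They set the optimal solutions themselves aside, as appearing to need much stronger hypotheses. The aim of this paper is to show that, if displacement is measured by an integral over the parameters, a constraint qualification and boundedness of level sets are enough.

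We write $N(z|D)$ for the normal cone to $D$ at $z$, and $d(z,D)$ for the distance from $z$ to $D$. Subgradients and epi-derivatives are as in [1].

**Definition 1.1** [1]. *A function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is fully amenable at $\bar x\in\operatorname{dom}f$ if $f=g\circ F$ near $\bar x$, where $F$ is $\mathcal C^2$, $g$ is convex and piecewise linear-quadratic, and*
$$\lambda\in N\big(F(\bar x)\,|\operatorname{dom}g\big),\quad \nabla F(\bar x)^*\lambda=0\quad\Longrightarrow\quad\lambda=0. \tag{1.1}$$

Our model is the one in [1, Section 4]:
$$\big(\mathcal P(u,v)\big)\qquad \text{minimize }\ \varphi(x,u)+\langle v,x\rangle\ \text{ over } x\in\mathbb R^n,\qquad \varphi(x,u):=k(x)+h\big(G(x)+u\big).$$
Unless otherwise stated, $G:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$, and $k$ and $h$ are lower semicontinuous and fully amenable throughout their domains. Let $p(u,v)$ be the optimal value and $S(u,v)$ the set of *globally* optimal solutions. The function $\varphi$ is fully amenable, and the first-order conditions define the mapping
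$$M(u,v)=\big\{(x,y)\ \big|\ (-v,y)\in\partial\varphi(x,u)\big\}; \tag{1.2}$$
see [1, (4.7)]. If $(x,y)\in M(u,v)$, we call $y$ a multiplier for $x$.

**Definition 1.2.** *The pair $(\bar u,\bar v)$ is qualified if $p(\bar u,\bar v)$ is finite and:*

(a) *for some $\alpha>p(\bar u,\bar v)$, the sets $\{x\mid\varphi(x,u)+\langle v,x\rangle\le\alpha\}$ are uniformly bounded for $(u,v)$ near $(\bar u,\bar v)$;*

(b) *each $\bar x\in S(\bar u,\bar v)$ satisfies the basic constraint qualification*
$$y\in N\big(G(\bar x)+\bar u\,|\operatorname{dom}h\big),\quad -\nabla G(\bar x)^*y\in N(\bar x\,|\operatorname{dom}k)\quad\Longrightarrow\quad y=0. \tag{1.3}$$

**Definition 1.3.** *A locally integrable mapping $T$ on an open set $O$ is Lipschitz in the mean if for each compact $C\subset O$ there is a constant $c$ with*
$$\int_C|T(w+w')-T(w)|\,dw\le c\,|w'|\quad\text{for all sufficiently small } w'.$$

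This is equivalent to $T$ having locally bounded variation, that is, to its distributional derivatives being locally finite measures [5].

Our main result, Theorem 3.3, says that *near a qualified pair the optimal solution and its multiplier are Lipschitz in the mean.* No convexity, second-order condition or independence of constraints is assumed. The theorem also shows that along any given $\mathcal C^2$ path of parameters near $\bar u$, and for almost every $v$ near $\bar v$, the optimal solutions travel a finite total distance, jumps included. Theorem 4.1 describes the motion. After $\frac\varepsilon2|x|^2$ is added to $k$, with $\varepsilon$ outside a countable set, the change in solution and multiplier along almost every segment near a qualified pair is obtained by integrating the solution of the derivative problem and adding the jumps.

**Example 1.4.** Consider the nonlinear program
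$$\text{minimize } f_0(x)+\langle v,x\rangle\ \text{ over } x\in C\ \text{ subject to } f_i(x)+u_i\in I_i,\quad i=1,\dots,m,$$
with $\mathcal C^2$ functions $f_i$, closed intervals $I_i$ and a bounded polyhedral set $C$. A pair is qualified when the program is feasible and the Mangasarian–Fromovitz condition, in the form [1, (1.6)], holds at its optimal solutions. These are the usual hypotheses for $p$ to be locally Lipschitz [6]. We obtain from them one further derivative: the Hessian of $p$ is a measure.

Bounded variation is known in two opposite situations. If $\varphi$ is convex, then $p$ is a saddle function, and the theory of monotone mappings applies [9]. If the feasible set is fixed and the objective is $\mathcal C^2$ in the parameters, then $p$ is semiconcave [10]. Related to the second case is the estimate of Suggala and Netrapalli [11] for randomly tilted nonconvex problems. It requires the change in the objective to have a small Lipschitz constant in $x$, which fails when a constraint or a kink moves. Certain value functions of nonconvex quadratic programs are differences of convex functions [12], but our $p$ need not be (Example 3.4). Generic regularity of solutions is studied in [7] and, for semialgebraic data, in [8]. For $\mathcal C^2$ data, regularity at almost every parameter gives no control over the jumps between branches of solutions, and it is this control that we supply.

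Section 2 proves the underlying estimate, with explicit constants, for differences of Lipschitz convex functions. Section 3 applies it to $\mathcal P(u,v)$ and examines the hypotheses. Section 4 treats the derivative problem.

2. MINIMIZING A DIFFERENCE OF CONVEX FUNCTIONS

In this section $p$ and $S$ refer to the problem
$$\text{minimize }\ \psi(x,u)-\chi(x,u)+\langle v,x\rangle\ \text{ over } x\in X. \tag{2.1}$$
Here $X$ is a nonempty compact convex set on which $|x|\le R$, with $R>0$. The functions $\psi$ and $\chi$ are finite and convex on $\mathbb R^n\times\mathbb R^m$. Both are Lipschitz in $u$ with constant $L$, and $\chi$ is Lipschitz in $x$ with constant $\ell$.

Then $p$ is Lipschitz, with constant $2L$ in $u$ and $R$ in $v$, and $S$ has closed graph. Moreover $p(u,\cdot)$ is concave and has the elements of $S(u,v)$ among its supergradients. For each $u$ and almost every $v$, the set $S(u,v)$ therefore consists of the single point $x(u,v)=\nabla_vp(u,v)$.

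**Theorem 2.1.** *In problem (2.1), $\nabla p$ has locally bounded variation on $\mathbb R^m\times\mathbb R^n$. Furthermore, let $u_t=u_0+te$ be any line, with $|e|=1$. Let $\mathbf E$ denote the average over $v$ in any ball of radius $\sigma$, and put $K=(1+\ell/\sigma)^n$.*

(a) *For almost every $v$ the function $t\mapsto p(u_t,v)$ is a difference of convex functions, and the total variation of its derivative over $\mathbb R$ satisfies*
$$\mathbf E\,\operatorname{Var}\Big(\frac{d}{dt}p(u_t,v)\Big)\le16KL. \tag{2.2}$$

(b) *For all $t_0<t_1<\dots<t_J$,*
$$\sum_{j=1}^J\frac{\big(\mathbf E\,|x(u_{t_j},v)-x(u_{t_{j-1}},v)|\big)^2}{t_j-t_{j-1}}\le\frac{20\,nKLR}{\sigma}. \tag{2.3}$$

(c) *For almost every $v$, every selection $x_t\in S(u_t,v)$ has finite variation on bounded intervals.*

The proof rests on a one-sided estimate for second differences. We linearize $\chi$, as in Toland's duality [13], so that $p$ is approximated by a lower envelope of translates of one saddle function. Distinct translates turn out to contribute disjoint parts of that function, so the estimate does not depend on how many there are.

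**Lemma 2.2.** *Let $m=1$ and write $t$ for $u$. For $r,\tau>0$ define*
$$\mu_\tau(t,v)=\sup_{b\in\mathbb R^n}\left[\frac{p(t+\tau,v+\tau b)+p(t-\tau,v-\tau b)-2p(t,v)}{\tau^2}-\frac{|b|^2}{r}\right]^+ .$$
*Let $V\subset\mathbb R^n$ be a ball, and let $W$ be the concentric ball whose radius is larger by $\ell+rR$. Then*
$$\int_{\mathbb R}\int_V\mu_\tau(t,v)\,dv\,dt\le2L\operatorname{vol}W. \tag{2.4}$$

**Proof.** Put $\psi_r=\psi+\frac r2|x|^2$, $\chi_r=\chi+\frac r2|x|^2$ and
$$q(t,w)=\min_{x\in X}\{\psi_r(x,t)+\langle w,x\rangle\}.$$
The function $q$ is concave in $w$, and convex and $L$-Lipschitz in $t$. Hence $\Delta(t,w):=q(t+\tau,w)+q(t-\tau,w)-2q(t,w)$ satisfies
$$\Delta\ge0,\qquad\int_{\mathbb R}\Delta(t,w)\,dt\le2L\tau^2. \tag{2.5}$$

Fix $t$ and $\delta>0$. Take points $x_1,\dots,x_N\in X$ and subgradients $(\xi_i,\eta_i)\in\partial\chi_r(x_i,t)$, and let $c_i=\langle\xi_i,x_i\rangle-\chi_r(x_i,t)$. Note that $|\xi_i|\le\ell+rR$. If the points are sufficiently dense, then $\chi_r(x,t)\le\max_i\{\langle\xi_i,x\rangle-c_i\}+\delta$ on $X$, and so
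$$p(t,v)\ge\min_i\{q(t,v-\xi_i)+c_i\}-\delta. \tag{2.6}$$
For every $i$ and $b$ we also have
$$\chi_r(x,t\pm\tau)\ge\langle\xi_i,x\rangle-c_i\pm\tau\eta_i+\tfrac r2|x-x_i|^2,\qquad \pm\tau\langle b,x-x_i\rangle-\tfrac r2|x-x_i|^2\le\frac{\tau^2|b|^2}{2r}.$$
Inserting these in the objective and minimizing over $x$ gives
$$p(t\pm\tau,v\pm\tau b)\le q(t\pm\tau,v-\xi_i)+c_i\pm\tau\big(\langle b,x_i\rangle-\eta_i\big)+\frac{\tau^2|b|^2}{2r}. \tag{2.7}$$
Let $V_i$ be the set of $v\in V$ for which $i$ is the least index attaining the minimum in (2.6). Add the two inequalities (2.7) and subtract twice (2.6). This yields
$$\tau^2\mu_\tau(t,v)\le\Delta(t,v-\xi_i)+2\delta\qquad\text{for } v\in V_i. \tag{2.8}$$

We claim that the sets $V_i-\xi_i$ are pairwise disjoint. Suppose $w+\xi_i\in V_i$ and $w+\xi_j\in V_j$ with $i<j$, and put $a=\xi_i-\xi_j$. Then
$$q(t,w)+c_i\le q(t,w+a)+c_j,\qquad q(t,w)+c_j<q(t,w-a)+c_i .$$
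The sum of these inequalities contradicts the concavity of $q(t,\cdot)$, and the claim follows.

All the sets $V_i-\xi_i$ lie in $W$. Since $\Delta\ge0$, integration of (2.8) gives
$$\tau^2\int_V\mu_\tau(t,v)\,dv\le\int_W\Delta(t,w)\,dw+2\delta\operatorname{vol}V.$$
Let $\delta\searrow0$, integrate in $t$, and apply (2.5). □

**Proof of Theorem 2.1.** Fix a unit vector $e\in\mathbb R^m$ and apply the lemma on every line parallel to $e$. By Fubini's theorem the resulting functions $\mu_\tau(u,v)$ are bounded in $L^1$ on each compact set, uniformly in $\tau$. Along a sequence $\tau\searrow0$ they converge weakly to a locally finite measure. The distributional second derivative of $p$ in any direction $(e,b)$ is bounded above by this measure plus $|b|^2/r$, so it is itself a locally finite measure. For directions $(0,b)$ the same holds by concavity. Polarization now shows that all second derivatives of $p$ are locally finite measures, which is the first assertion.

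For the rest we restrict to the given line and write $t$ for $u_t$. Take $r=\sigma/(nR)$, so that
$$\operatorname{vol}W/\operatorname{vol}V=(1+1/n+\ell/\sigma)^n\le3K.$$
Let $P=p*\rho$, where $\rho$ is a smooth, compactly supported probability density on $\mathbb R\times\mathbb R^n$. Put $\mu=\liminf_{\nu\to\infty}\mu_{1/\nu}*\rho$. Because (2.4) holds for every translate of $V$, Fatou's lemma gives
$$\int_{\mathbb R}\mathbf E\,\mu\,dt\le6KL. \tag{2.9}$$
From the definition of $\mu_\tau$ we have, at every point and for all $b$,
$$P_{tt}+2\langle b,\nabla_vP_t\rangle+\langle b,\nabla^2_{vv}P\,b\rangle-|b|^2/r\le\mu. \tag{2.10}$$
Also $|P_t|\le2L$, so the integral of $P_{tt}$ over any bounded $t$-interval has absolute value at most $4L$.

(a) Taking $b=0$ in (2.10) and using $\mu\ge0$ gives $|P_{tt}|\le2\mu-P_{tt}$. Hence $\mathbf E\int|P_{tt}|\,dt\le12KL+4L\le16KL$. As the support of $\rho$ shrinks to the origin, $P\to p$ uniformly. Lower semicontinuity of total variation and Fatou's lemma give (2.2). A Lipschitz function of one variable whose derivative has finite variation is a difference of convex functions.

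(b) Put $\beta=1/r-\operatorname{tr}\nabla^2_{vv}P$. Since $P$ is concave in $v$, we have $\beta>0$, and (2.10) implies
$$2\langle b,\nabla_vP_t\rangle-\beta|b|^2\le\mu-P_{tt}.$$
Maximizing over $b$ gives $|\nabla_vP_t|^2\le\beta(\mu-P_{tt})$. The divergence theorem and the bound $|\nabla_vP|\le R$ show that $\mathbf E\,\beta\le2nR/\sigma$. By the Cauchy–Schwarz inequality and (2.9),
$$\int_{t_0}^{t_J}\big(\mathbf E\,|\nabla_vP_t|\big)^2dt\le\frac{2nR}{\sigma}\int_{t_0}^{t_J}\mathbf E\,(\mu-P_{tt})\,dt\le\frac{20\,nKLR}{\sigma}.$$
Applying Cauchy–Schwarz once more, on each $[t_{j-1},t_j]$, gives (2.3) with $\nabla_vP$ in place of $x$. Now $\nabla_vP(t,v)$ is an average of optimal solutions for nearby parameters. It therefore converges to $x(t,v)$ whenever $S(t,v)$ is a singleton, and (2.3) follows by dominated convergence.

(c) Fix a compact interval $I$ of positive length. By (b), the sums $\sum_j\mathbf E|x(t_j,v)-x(t_{j-1},v)|$ have a bound $c$ that is valid for all partitions of $I$ and all balls of radius $\sigma$. For a coordinate vector $e_i$ and $s\ne0$, let
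$$D_s(t,v)=\big[p(t,v+se_i)-p(t,v)\big]/s .$$
For each $t$ this is an average of translates of the $i$th coordinate of $x(t,\cdot)$, so it obeys the same bound. It is continuous in $t$. Monotone convergence along dyadic partitions thus gives $\mathbf E\operatorname{Var}_ID_s(\cdot,v)\le c$.

As $s\searrow0$ and as $s\nearrow0$, $D_s(t,v)$ tends respectively to the least and the greatest $i$th coordinate of a point of $S(t,v)$. Call these $a^-(t,v)$ and $a^+(t,v)$. By Fatou's lemma both have finite variation on $I$ for almost every $v$. For almost every $v$ they also agree at all rational $t$, and then $\sum_{t\in I}(a^+-a^-)<\infty$. Any function lying between them has variation at most $\operatorname{Var}_Ia^-+2\sum_{t\in I}(a^+-a^-)$. □

**Example 2.3.** The exponent $n$ in the factor $K$ of (2.2) cannot be lowered. For $N\ge2$ let $A_i=(4N)^{-i}\{0,1,\dots,N-1\}$. On $X=[0,1]^n$ minimize
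$$\Big|t-\sum_ix_i\Big|+2\sum_id(x_i,A_i)+\langle v,x\rangle,\qquad |v|\le\sigma=\tfrac13 .$$
This has the form (2.1) with $L=1$ and $\ell\le4N\sqrt n$, so $K=O(N^n)$ for fixed $n$. All minimizers lie in $A=A_1\times\dots\times A_n$.

If $a$ is the difference of two distinct points of $A$, and $a_i$ is its first nonzero coordinate, then $\sum_{j>i}|a_j|\le\frac14|a_i|$. Hence $|\sum_ja_j|>|\langle v,a\rangle|$. Each $x\in A$ is consequently the unique minimizer for $t$ near $\sum_ix_i$, where $\partial p/\partial t$ jumps by 2. The left side of (2.2) is at least $2N^n$.

3. OPTIMAL SOLUTIONS AND MULTIPLIERS

We return to $\mathcal P(u,v)$. An exact penalty argument brings it into the form (2.1).

**Proposition 3.1.** *If $(\bar u,\bar v)$ is qualified, there is a problem (2.1), with $\psi$ and $\chi$ globally Lipschitz, that has the same optimal values and optimal solutions as $\mathcal P(u,v)$ for all $(u,v)$ near $(\bar u,\bar v)$.*

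**Proof.** The set $S(\bar u,\bar v)$ is nonempty and compact. Fix $\bar x$ in it. Choose representations $k=g_1\circ F_1$ at $\bar x$ and $h=g_2\circ F_2$ at $G(\bar x)+\bar u$, as in Definition 1.1. Near $(\bar x,\bar u)$ we have $\varphi=g\circ F$, where
$$F(x,u)=\big(F_1(x),F_2(G(x)+u)\big),\qquad g(z_1,z_2)=g_1(z_1)+g_2(z_2).$$
Let $D=\operatorname{dom}g$. Suppose that $\lambda=(\lambda_1,\lambda_2)\in N(F(\bar x,\bar u)|D)$ and $\nabla_xF(\bar x,\bar u)^*\lambda=0$. By the chain rule for normal cones [1, Theorem 3.3], the vector $y=\nabla F_2(G(\bar x)+\bar u)^*\lambda_2$ satisfies the premises of (1.3). Thus $y=0$, and (1.1) gives $\lambda_1=0$ and $\lambda_2=0$.

This is the hypothesis of Robinson's stability theorem ([14]; [4, Theorem 2.87]). It provides $\kappa$ such that for each $(x,u)$ near $(\bar x,\bar u)$ there is $\tilde x$ with
$$F(\tilde x,u)\in D,\qquad|\tilde x-x|\le\kappa\,d(F(x,u),D).$$
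Since $g$ is Lipschitz on bounded subsets of $D$, some finite convex function $\tilde g$ agrees with it on $D$ near $F(\bar x,\bar u)$. Define
$$\phi(x,u)=\tilde g(F(x,u))+\gamma\,d(F(x,u),D),$$
where $\gamma$ exceeds $\kappa$ times a local Lipschitz constant in $x$ for $\tilde g(F(x,u))+\langle v,x\rangle$. If $F(x,u)\in D$, then $\phi(x,u)=\varphi(x,u)$. Otherwise $\phi(x,u)+\langle v,x\rangle>\varphi(\tilde x,u)+\langle v,\tilde x\rangle$. For $x$ in a small closed ball $B$ about $\bar x$, and $(u,v)$ near $(\bar u,\bar v)$, we conclude that
$$\phi(x,u)+\langle v,x\rangle\ge p(u,v),\quad\text{with equality exactly when } x\in S(u,v). \tag{3.1}$$

Taking $x=\bar x$ shows that $p$ is upper semicontinuous at $(\bar u,\bar v)$. By Definition 1.2(a) and the lower semicontinuity of $\varphi$, the set $S(u,v)$ is then nonempty and lies in any prescribed neighborhood of $S(\bar u,\bar v)$, provided $(u,v)$ is close enough to $(\bar u,\bar v)$.

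The function $\phi$ is a finite convex function composed with a $\mathcal C^2$ mapping. It becomes convex near $(\bar x,\bar u)$ when a large multiple of $|x|^2+|u|^2$ is added. After shrinking the neighborhoods, we can therefore extend it to a difference of globally Lipschitz convex functions. Adding a large multiple of $d(x,B)$ makes the inequality in (3.1) hold strictly for every $x\notin B$.

Cover $S(\bar u,\bar v)$ by the interiors of finitely many such balls, with corresponding functions $\psi_j-\chi_j$. Let $X$ be a ball containing them all. The function
$$\min_j(\psi_j-\chi_j)=\sum_j\psi_j-\max_j\Big(\chi_j+\sum_{i\ne j}\psi_i\Big)$$
has the required properties. □

To handle multipliers we use Minty's parameterization of subgradient graphs, in the manner of [16] and [17]. The facts needed are collected below. We write $z=(x,u)$, $s=(-v,y)$ and $\Gamma=\operatorname{gph}\partial\varphi$. The proto-derivative $M'$ exists by [1, Theorem 4.2], and its graph is the tangent cone to $\operatorname{gph}M$.

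**Lemma 3.2.** (a) *There is a countable family of Lipschitz mappings $\zeta\mapsto(z(\zeta),s(\zeta))$ on $\mathbb R^{n+m}$, called charts, such that each point of $\Gamma$ has a neighborhood in $\Gamma$ lying in the range of one chart. In each chart $z(\cdot)$ is the gradient of a convex function, and $\zeta=s(\zeta)+cz(\zeta)$ for a constant $c$.*

(b) *If $(\bar z,\bar s)\in\Gamma$, then $d(s,\partial\varphi(\bar z))=O(|z-\bar z|)$ for $(z,s)\in\Gamma$ near $(\bar z,\bar s)$.*

(c) *For almost every $(u,v)$, each of the sets $M'_{(u,v),(x,y)}(u',v')$, with $(x,y)\in M(u,v)$, has at most one element.*

**Proof.** Write $\varphi=g\circ F$ at $\bar z$. For $(z,s)\in\Gamma$ near $(\bar z,\bar s)$, the chain rule gives $s=\nabla F(z)^*\lambda$ with $\lambda\in\partial g(F(z))$. These vectors $\lambda$ are bounded, since otherwise a limit of $\lambda/|\lambda|$ would violate (1.1). The mapping $\partial g$ is polyhedral. By Robinson [15], every element of $\partial g(F(z))$ therefore lies within $O(|z-\bar z|)$ of $\partial g(F(\bar z))$. This proves (b).

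The bound on $\lambda$ also yields a positive integer $j$ and a closed ball $B$, with rational center and radius and with $\bar z$ in its interior, such that
$$\varphi(\tilde z)\ge\varphi(z)+\langle s,\tilde z-z\rangle-\tfrac j2|\tilde z-z|^2\qquad\text{for all }\tilde z\in B$$
whenever $(z,s)\in\Gamma$ is near $(\bar z,\bar s)$. Let $\Psi$ be the closed convex hull of $\varphi+\frac j2|\cdot|^2+\delta_B$. Then $s+jz\in\partial\Psi(z)$. In other words, $z=\operatorname{prox}_\Psi(\zeta)$ for $\zeta=s+(1+j)z$. A proximal mapping is Lipschitz and is the gradient of a convex function, so (a) follows.

In each chart let $\pi(\zeta)=(u(\zeta),v(\zeta))$. By the area formula, $\pi$ maps onto a null set those points at which the chart is not differentiable or $\nabla\pi$ is singular. Take $(u,v)$ outside all these null sets, and use a chart containing a neighborhood of the point under consideration. Since $\zeta$ is a linear function of $(z,s)$, every tangent vector to $\Gamma$ there is the derivative of the chart in some direction $\zeta'$. The equation $\nabla\pi(\zeta)\zeta'=(u',v')$ determines $\zeta'$, which proves (c). □

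**Theorem 3.3.** *Let $(\bar u,\bar v)$ be a qualified pair for the fully amenable problem $\mathcal P(u,v)$. There are open balls $U$ about $\bar u$ and $V$ about $\bar v$ with the following properties.*

(a) *The function $p$ is Lipschitz on $U\times V$. For almost every $(u,v)\in U\times V$ there is exactly one optimal solution $x(u,v)$, it has exactly one multiplier $y(u,v)$, and $\nabla p=(y,x)$.*

(b) *The mappings $x(\cdot,\cdot)$ and $y(\cdot,\cdot)$ are Lipschitz in the mean on $U\times V$.*

(c) *Let $u:[0,1]\to U$ be any $\mathcal C^2$ path. For almost every $v\in V$, the function $t\mapsto p(u(t),v)$ is a difference of convex functions, and every selection $x_t\in S(u(t),v)$ has finite total variation.*

**Proof.** Choose $U\times V$ on which Proposition 3.1 applies. Then $p$ is Lipschitz there. At a point where $p$ is differentiable, the only optimal solution is $x=\nabla_vp(u,v)$. The inequality
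$$\varphi(\tilde x,\tilde u)+\langle v,\tilde x\rangle\ge p(\tilde u,v)$$
holds with equality at $(x,u)$. Hence $(-v,\nabla_up(u,v))\in\partial\varphi(x,u)$, and $\nabla_up(u,v)$ is a multiplier. The multipliers for $x$ form a convex set, so a second one would produce a nonzero element of $M'(0,0)$. Lemma 3.2(c) excludes this almost everywhere. This proves (a), and (b) now follows from Theorem 2.1.

For (c), let $2c\ge L\max_t|u''(t)|$. Writing $\psi$ and $\chi$ as suprema of affine functions shows that $\psi(x,u(t))+ct^2$ and $\chi(x,u(t))+ct^2$ are convex on $\mathbb R^n\times[0,1]$. They are also Lipschitz, so they have Lipschitz convex extensions to $\mathbb R^n\times\mathbb R$. Apply parts (a) and (c) of Theorem 2.1 to these extensions. □

For an interpretation, let the parameters be random, with a bounded density compactly supported in $U\times V$, and shift them by a small vector $w'$. The expected change in the optimal solution and its multiplier is $O(|w'|)$. The probability of a change larger than $\delta$ is $O(|w'|/\delta)$. The expected optimal value has a Lipschitz gradient with respect to $w'$.

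**Example 3.4.** Exceptional vectors $v$ must be allowed in (c), even for $\mathcal C^\infty$ data. Let $a(s)=e^{-1/s^2}\sin(1/s)$, and minimize $x_2a(x_1)+\langle v,x\rangle$ subject to $x_1=u$ and $|x_2|\le1$. Every pair is qualified. Yet when $v_2=0$, the optimal $x_2$ alternates between $1$ and $-1$ infinitely often as $u\to0$.

For the optimal value, minimize
$$|u-e^{-1/x}|+e^{-1/x}\sin^2(\pi/x)+vx\quad\text{over } x\in[0,1].$$
Then $p(u,0)=0$ at $u=0$ and at $u=e^{-j}$ for $j=1,2,\dots$. On the other hand $p(u,0)\ge cu$ at $u=e^{-j-1/2}$, for a fixed $c>0$. Thus $p(\cdot,0)$ has no right derivative at 0, and $p$ is not a difference of convex functions.

The constraint qualification cannot be omitted from the theorem either. Minimizing $vx$ subject to $x^3=u$ gives $p=vu^{1/3}$, and the multiplier does not have bounded variation near $u=0$.

**Example 3.5.** Theorem 3.3(b) fails in the merely amenable case of [1], which allows $h$ to be any $\mathcal C^1$ function. It fails even if $\nabla h$ is Hölder continuous with every exponent $\theta<1$.

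For $j\ge1$ put $\tau_j=2^{-j^2}$ and $\delta_j=2^j\tau_j$. Let $\beta_j(t)=\frac12\sin^2(\pi t/\tau_j)$ on $[2^{-j},2^{1-j}]$, and let $\beta_j=0$ elsewhere. Take $n=1$, $m=2$ and
$$k(x)=\tfrac12x^2,\qquad G(x)=(x,0),\qquad h(s,t)=\sum_j\delta_j^2\,\beta_j(t)\sin(s/\delta_j).$$
The gradient of the $j$th term has size $O(4^j\tau_j)$ and Lipschitz constant $O(4^j)$. Its $\theta$-Hölder norm is therefore $O(4^j\tau_j^{1-\theta})$, which is summable.

Since $|h_{ss}|\le\frac12$, the optimal solution is unique and continuous. For $u_2$ in the $j$th interval it satisfies
$$x+v+\delta_j\beta_j(u_2)\cos\big((x+u_1)/\delta_j\big)=0.$$
Thus $x+v=0$ where $\beta_j=0$, while $|x+v|\ge\frac13\delta_j|\cos((u_1-v)/\delta_j)|$ where $\beta_j=\frac12$. The interval contains $1/\delta_j$ periods, so the variation of $x$ across it is at least $\frac23|\cos((u_1-v)/\delta_j)|$. The averages of these numbers over any interval of $v$ have a positive limit as $j\to\infty$. Hence $x$ is not Lipschitz in the mean near any point with $u_2=0$.

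4. APPLICATION TO THE DERIVATIVE PROBLEM

Let $(x,y)\in M(u,v)$ and $w=-v-\nabla G(x)^*y$. For a direction $(u',v')$, the *derivative problem* of [1] is to minimize, over $x'$,
$$\tfrac12k''_{x,w}(x')+\tfrac12\big\langle x',\nabla^2\langle y,G\rangle(x)x'\big\rangle+\tfrac12h''_{G(x)+u,\,y}\big(\nabla G(x)x'+u'\big)+\langle v',x'\rangle. \tag{4.1}$$
By [1, Theorem 4.2], the pairs $(x',y')$ satisfying its first-order conditions form the set $M'_{(u,v),(x,y)}(u',v')$.

We ask whether these rates of change account for the actual motion of the optimal solution. A function of bounded variation is the sum of an absolutely continuous part, a jump part, and a continuous singular or *Cantor* part. The last can be detected neither by derivatives nor by jumps. We show that adjusting a single scalar removes it. The statement was suggested by the corresponding property of Hamilton–Jacobi equations, which holds outside a countable set of times [19], [20].

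**Theorem 4.1.** *There is a countable set $E\subset\mathbb R$, depending only on $k$, $h$ and $G$, for which the following holds. Replace $k$ by $k+\frac\varepsilon2|x|^2$ with $\varepsilon\notin E$. Let $U\times V$ be the neighborhood given by Theorem 3.3 at a qualified pair of the resulting problem, and fix $(u',v')\ne0$. Then for almost every $(u_0,v_0)$ such that the segment*
$$(u_t,v_t)=(u_0,v_0)+t(u',v'),\qquad0\le t\le1,$$
*lies in $U\times V$, the pair $\omega(t)=\big(x(u_t,v_t),y(u_t,v_t)\big)$ satisfies*
$$\omega(1)-\omega(0)=\int_0^1(x'_t,y'_t)\,dt+\sum_{0<t<1}\big[\omega(t+)-\omega(t-)\big]. \tag{4.2}$$
*Here $\omega(t\pm)$ are essential one-sided limits, and both the integral and the sum converge absolutely. For almost every $t$, $(x'_t,y'_t)$ is the unique pair satisfying the first-order conditions of the derivative problem at $(u_t,v_t)$ and $\omega(t)$.*

**Proof.** We use the charts of Lemma 3.2 for the original function $\varphi$. For the modified problem, the point of $\Gamma$ with chart coordinate $\zeta$ corresponds to the parameters
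$$\pi_\varepsilon(\zeta)=\big(u(\zeta),\,v(\zeta)-\varepsilon x(\zeta)\big).$$

*Choice of $E$.* At almost every $\zeta$ the chart is differentiable and $\nabla z(\zeta)$ is symmetric. Since $\nabla s=I-c\nabla z$, any two directional derivatives $(\dot z_1,\dot s_1)$ and $(\dot z_2,\dot s_2)$ of the chart then satisfy
$$\langle\dot z_1,\dot s_2\rangle=\langle\dot z_2,\dot s_1\rangle. \tag{4.3}$$
Call $\varepsilon$ an eigenvalue at such a point if some directional derivative has $\dot u=0$, $\dot v=\varepsilon\dot x$ and $\dot x\ne0$. By (4.3), the vectors $\dot x$ for distinct eigenvalues are orthogonal. Each point therefore has at most $n$ eigenvalues. It follows that only countably many numbers are eigenvalues on a set of positive measure. Let $E$ consist of these numbers, taken over all charts, and fix $\varepsilon\notin E$.

*Singular points.* In a given chart, let $A$ be the Borel set of points $\zeta$ whose image lies in $\Gamma$. Let $A_1$ consist of the points of $A$ where the chart is differentiable and $\nabla\pi_\varepsilon$ is nonsingular. Let $A_2$ consist of the remaining points of $A$ that are density points of $A$, at which the chart is differentiable with $\nabla z$ symmetric, and at which $\varepsilon$ is not an eigenvalue. The rest of $A$ is a null set $A_3$.

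At $\zeta\in A_2$, take $\dot\zeta\ne0$ in the kernel of $\nabla\pi_\varepsilon(\zeta)$. Since $\varepsilon$ is not an eigenvalue, we have $\dot z=0$ and $\dot v=0$, and so $\dot s=\dot\zeta=(0,\dot y)$. By density there are points $\zeta+\tau\dot\zeta+o(\tau)$ in $A$ as $\tau\searrow0$. Their images have the form $\big(z+o(\tau),\,s+\tau\dot s+o(\tau)\big)$. Lemma 3.2(b) shows that $\dot s$ is tangent to $\partial\varphi(z)$ at $s$.

By full amenability $\partial\varphi(z)$ is polyhedral, so it contains $s+\tau\dot s$ for all small $\tau>0$. These points all have the same parameters. Thus, in some chart, the fiber of $\pi_\varepsilon$ over those parameters contains a nondegenerate segment.

*Restriction to lines.* Apply the coarea inequality [18, 2.10.25] to $\pi_\varepsilon$ followed by the projection along $(u',v')$. For almost every line $\Lambda$ parallel to $(u',v')$, and in every chart, the set $\pi_\varepsilon^{-1}(\Lambda)$ has locally finite length and meets $A_3$ in a set of length zero. Here length means one-dimensional Hausdorff measure.

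A set of locally finite length contains only countably many disjoint nondegenerate segments. Hence $\pi_\varepsilon(A_2)\cap\Lambda$ is countable. Moreover $A_1$ is a countable union of sets on which $\pi_\varepsilon$ has a Lipschitz inverse [18, 3.2.2]. For the modified problem, the graph of $M$ over $\Lambda$ is thus covered by countably many graphs of Lipschitz mappings, countably many fibers, and a set of length zero. Consequently
$$\text{every selection of $M$ along $\Lambda$ maps null sets to sets of length zero.} \tag{4.4}$$

*Integration.* We use Theorem 3.3 and the slicing theorem for functions of bounded variation [5, Section 3.11]. For almost every $(u_0,v_0)$, the function $\omega$ agrees almost everywhere with a right-continuous function of finite variation, which is continuous at 0 and 1 and agrees with $\omega$ there. Denote this function again by $\omega$. It is a selection of $M$ outside a countable set, and in fact everywhere: a limit of optimal solutions is optimal, and the multiplier condition passes to the limit by the chain rule and the bound on $\lambda$ in the proof of Lemma 3.2.

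Wherever $\omega$ is differentiable, its derivative therefore belongs to $M'_{(u_t,v_t),\omega(t)}(u',v')$. By Lemma 3.2(c), applied to the modified problem, and Fubini's theorem, we may assume that this set has no other element for almost every $t$.

The Cantor part of the derivative of $\omega$ is concentrated on a null set of continuity points. It vanishes on the inverse image of any set of length zero [5, Proposition 3.92(c)]. By (4.4) it is zero. The absolutely continuous part and the jump part now give (4.2). □

**Example 4.2.** The set $E$ can be nonempty. Let $n=1$ and $h=0$. Take $k\in\mathcal C^\infty$ such that $k''\ge0$, $k''=1$ for large $|x|$, and $k''$ vanishes exactly on a nowhere dense compact set $C$ of positive measure. The optimal solution $x=(k')^{-1}(-v)$ is continuous and monotone, and it maps the null set $-k'(C)$ onto $C$. It has a nonzero Cantor part, so $0\in E$.

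The piecewise linear-quadratic structure in Definition 1.1 also matters for (4.2). Let $G=0$, and let $h$ be a convex function whose derivative is the Cantor function. Then the multiplier $y=h'(u)$ has a nonzero Cantor part, whatever quadratic term is added to $k$.
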